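\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{setspace}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\plim}{\overset{p}{\to}}
\newcommand{\Dh}{\tilde{\mathcal D}}
\newcommand{\rh}{\hat\rho_{\tilde n}}
\newcommand{\dn}{\delta_{\tilde n}}
\newcommand{\eps}{\bm\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof that first-stage estimation is asymptotically negligible in prognostic covariate adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\onehalfspacing
\maketitle

\begin{abstract}
\noindent Prognostic covariate adjustment (PROCOVA) analyzes a randomized trial by regressing the outcome on the treatment and on a score learned from historical data.
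Seya and Taguri proved that learning the score has no first-order effect on the treatment coefficient, provided that the score converges in $L_2$.
Their proof derives and compares asymptotically linear expansions of two estimators.
In this study, we prove the same theorem, under the same assumptions, without expanding either estimator.
We regress the treatment on the score.
By randomization, the residual vector has length of order $\sqrt n$ and moves by only $o_p(1)$ when the score is replaced by its limit.
One application of the Cauchy--Schwarz inequality then gives the theorem, together with a rate for its remainder.
The only probabilistic tools are Markov's inequality and the law of large numbers.
We also obtain the accompanying results for linear scores from a single identity, without computing a matrix inverse.
\end{abstract}

\noindent\textbf{Keywords:} Analysis of covariance; Frisch--Waugh--Lovell theorem; Hat matrix; Historical data; Prognostic score.

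\section{Introduction}
In a randomized controlled trial (RCT), adjusting for baseline covariates can sharpen the estimate of the average treatment effect (ATE).
The usual tool is analysis of covariance (ANCOVA), fitted by ordinary least squares (OLS).
Its treatment coefficient is consistent whether or not the linear model is correct \citep{yang2001,lin2013}.

Prognostic covariate adjustment (PROCOVA; \citealp{schuler2022}) takes as its covariate a prediction of the outcome learned from historical data.
The covariate is thus an estimate, although the standard error used in practice treats it as given.
\citet{seya2026} justified this practice.
Their general result, Theorem 3, says that the estimators based on the learned score and on its $L_2$ limit differ by $o_p(n^{-1/2})$, where $n$ is the size of the trial.
It needs only second moments, and it imposes no convergence rate and no relation between the two sample sizes.
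Their Theorems 1, 2 and 4 give the corresponding orthogonality conditions for linear scores.

Related equivalences are known under other assumptions.
\citet{schuler2022} considered a constant treatment effect and bounded scores converging to the true conditional mean.
\citet{guo2021} considered cross-fitted scores converging in $L_4$, in a model with an interaction term.
\citet{cohen2024}, \citet{bannick2023} and \citet{wang2026} studied the linear calibration of fitted predictions within each arm.
These analyses, like that of \citet{seya2026}, follow the regression of the \emph{outcome} on the estimated score, and so they have to control its coefficients.

We give a simpler proof of Theorem 3 of \citet{seya2026} by following the regression of the \emph{treatment} on the score (see Theorem \ref{thm:main} and Appendix \ref{app:main}).
The score then enters only through a hat matrix, and the outcome only through its Euclidean norm.
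No slope, population regression or influence function appears.

The ingredients are classical.
Residualizing the treatment goes back to \citet{frisch1933} and \citet{lovell1963} and underlies the method of \citet{robinson1988}; the resulting weights were studied by \citet{chattopadhyay2023}.
Measuring the distance between projections by the sine of an angle is standard in matrix perturbation theory \citep{davis1970}.
Applying Markov's inequality given the training sample is the usual device in sample splitting \citep{chernozhukov2018}.
Our contribution is their combination into a proof of this theorem, which we have not seen elsewhere.

The paper proceeds as follows.
Section \ref{sec:setting} describes PROCOVA and fixes notation.
Section \ref{sec:theory} states the results and compares the argument with earlier ones.
Section \ref{sec:variance} draws a consequence for variance estimation, and Section \ref{sec:conclusion} concludes.
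All proofs are in the Appendix, and none uses a result of \citet{seya2026}.

\section{PROCOVA and the residualized treatment}
\label{sec:setting}
Section \ref{subsec:procova} recalls the setting of \citet{seya2026}.
Section \ref{subsec:notation} introduces the vectors on which our argument operates.

\subsection{PROCOVA}
\label{subsec:procova}
The trial data $\mathcal D=\{(W_i,A_i,Y_i)\}_{i=1}^n$ are independent copies of $O=(W,A,Y)$, with covariates $W\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$.
Write $\pi=\Prob[A=1]$, $v=\pi(1-\pi)$ and $\mu_a=\E[Y\mid A=a]$.
In an RCT, $A\perp W$ and the ATE equals $\mu_1-\mu_0$.

For a score function $\rho$, let $X_\rho=(1,A,\rho(W))^\top$, and let $\hat\beta_A(\rho)$ be the coefficient of $A$ in the OLS regression of $Y$ on $X_\rho$ in $\mathcal D$.
It may be defined arbitrarily when the design matrix is rank deficient.
The PROCOVA estimator is $\hat\beta_A(\rh)$, where $\rh$ is learned from historical data $\Dh$ of size $\tilde n$.
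Any random seed of the learner is regarded as part of $\Dh$.
We compare $\rh$ with a fixed function $\rho^*$, which need not be a conditional mean of the outcome, through
\[
\dn^2=\E\bigl[\{\rh(W)-\rho^*(W)\}^2\mid\Dh\bigr].
\]
The coefficient vector of the population regression of $Y$ on $X_{\rho^*}$ is $\beta^*=(\beta_0^*,\beta_A^*,\beta_1^*)^\top$.
Limits are taken along any sequence with $n,\tilde n\to\infty$.

\subsection{The residualized treatment}
\label{subsec:notation}
Let $\bm 1,\bm A,\bm Y,\bm z,\hat{\bm z}\in\mathbb R^n$ have entries $1$, $A_i$, $Y_i$, $\rho^*(W_i)$, $\rh(W_i)$, and put $\bm\xi=\bm A-\pi\bm 1$.
Let $H$ and $\hat H$ be the orthogonal projections (hat matrices) onto $\mathrm{span}(\bm 1,\bm z)$ and $\mathrm{span}(\bm 1,\hat{\bm z})$.
Both fix $\bm 1$, so the residuals of the treatment on the two scores are
\begin{equation}
\label{eq:residuals}
\bm r=(I-H)\bm A=\bm\xi-H\bm\xi,\qquad
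\hat{\bm r}=(I-\hat H)\bm A=\bm\xi-\hat H\bm\xi .
\end{equation}

We write $\|\cdot\|$ for the Euclidean norm and $\|B\|_F^2=\mathrm{tr}(B^\top B)$.
For a possibly random $b_n\ge0$, the notation $U_n=O_p(b_n)$ means that $\limsup_n\Prob[|U_n|>tb_n]\to0$ as $t\to\infty$.
If $b_n$ is measurable with respect to a $\sigma$-field $\mathcal G_n$, Markov's inequality given $\mathcal G_n$ shows that
\begin{equation}
\label{eq:markov}
\E[U_n^2\mid\mathcal G_n]\le b_n^2
\quad\Longrightarrow\quad
\Prob[|U_n|>tb_n]\le t^{-2}\ \text{ for all }t>0
\quad\Longrightarrow\quad
U_n=O_p(b_n).
\end{equation}

\section{Asymptotic variances}
\label{sec:theory}
Section \ref{subsec:bound} presents the inequality behind the proof.
Section \ref{subsec:main} states the main theorem, and Section \ref{subsec:linear} treats linear scores.
Section \ref{subsec:compare} describes what the argument saves.

\subsection{A bound on the effect of the first stage}
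\label{subsec:bound}
The estimator $\hat\beta_A(\rho^*)$ is the inner product of $\bm Y$ with $\bm r/\|\bm r\|^2$, the inversion of $\bm r$ in the unit sphere.
The classical formula for the distance between two inverted points gives
\begin{equation}
\label{eq:key}
|\hat\beta_A(\rh)-\hat\beta_A(\rho^*)|
\le\frac{\|\bm Y\|}{\|\hat{\bm r}\|\,\|\bm r\|}\,\|\hat{\bm r}-\bm r\| .
\end{equation}
The first factor on the right is $O_p(n^{-1/2})$.
The second equals $\|(\hat H-H)\bm\xi\|$.
Randomization makes $\bm\xi$ a vector of independent noise that is independent of both hat matrices, so this factor is $O_p(\|\hat H-H\|_F)$.
The first stage is therefore negligible as soon as the angle between the two centered score vectors tends to zero.
Appendix \ref{app:main} verifies each of these statements.

\subsection{Asymptotic variance of PROCOVA}
\label{subsec:main}
The following is Theorem 3 of \citet{seya2026}, with unchanged hypotheses and with a rate added to the conclusion.
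It is proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Suppose that $\mathcal D\perp\Dh$, $A\perp W$, $0<\pi<1$, $\E[Y^2]<\infty$, $\E[\rho^*(W)^2]<\infty$, $\V[\rho^*(W)]>0$ and $\dn=o_p(1)$.
Then both design matrices have full rank with probability tending to one, and
\[
\sqrt n\{\hat\beta_A(\rh)-\hat\beta_A(\rho^*)\}=O_p(\dn).
\]
In particular,
$\sqrt n\{\hat\beta_A(\rh)-\beta_A^*\}=\sqrt n\{\hat\beta_A(\rho^*)-\beta_A^*\}+o_p(1)$.
\end{theorem}

Thus PROCOVA has the familiar limit distribution of ANCOVA with the fixed covariate $\rho^*(W)$ \citep{yang2001}.
For completeness, Appendix \ref{app:normal} derives this distribution in the present notation.

\begin{corollary}
\label{cor:normal}
Let $\varepsilon=Y-\beta^{*\top}X_{\rho^*}$ and $\sigma^2=\E[(A-\pi)^2\varepsilon^2]/v^2$.
Under the assumptions of Theorem \ref{thm:main}, $\beta_A^*=\mu_1-\mu_0$, and
$\sqrt n\{\hat\beta_A(\rho)-\beta_A^*\}\xrightarrow{d}N(0,\sigma^2)$
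both for $\rho=\rho^*$ and for $\rho=\rh$.
\end{corollary}

\subsection{Linear scores and variants of PROCOVA}
\label{subsec:linear}
For $\rh(w)=\hat\theta_{\tilde n}^\top w$ and $\rho^*(w)=\theta^{*\top}w$, we have $\dn^2\le\|\hat\theta_{\tilde n}-\theta^*\|^2\,\E[\|W\|^2]$.
If $\E[\|W\|^2]<\infty$ and $\hat\theta_{\tilde n}$ is $\sqrt{\tilde n}$-consistent, the two estimators in Theorem \ref{thm:main} therefore differ by $O_p((n\tilde n)^{-1/2})$.

\citet{seya2026} formulate the linear case through the criterion of \citet{newey1994} for ignoring a first stage, and they include two variants of the model.
With $s_\theta=\theta^\top(W-\E[W])$, the three regressor vectors are
\[
\text{(a) } X_\theta=(1,A,\theta^\top W)^\top,\qquad
\text{(b) } X_\theta=(1,A,s_\theta,As_\theta)^\top,\qquad
\text{(c) } X_\theta=(1,A,s_\theta)^\top .
\]
Let $\psi(O;\beta,\theta)=(Y-\beta^\top X_\theta)X_\theta$, and let $\beta^*(\theta)$ solve $\E[\psi(O;\beta,\theta)]=0$.
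Let $Q_0$ and $Q_1$ be the expectations of $\partial\psi/\partial\beta^\top$ and $\partial\psi/\partial\theta^\top$ at $(\beta^*(\theta^*),\theta^*)$.
Cases (a), (b) and (c) of the next theorem are their Theorems 1, 2 and 4, respectively.
Appendix \ref{app:linear} proves the three together.

\begin{theorem}
\label{thm:linear}
Suppose that $A\perp W$, $0<\pi<1$, $\E[Y^2]<\infty$, $\E[\|W\|^2]<\infty$, and that $Q_0=-\E[X_{\theta^*}X_{\theta^*}^\top]$ is nonsingular.
Then, for $\theta$ near $\theta^*$:
\begin{enumerate}
\item[(i)] in all three models, $e^\top\beta^*(\theta)=\mu_1-\mu_0$ for $e=(0,1,0,\dots,0)^\top$;
\item[(ii)] in models (b) and (c), $e^\top\beta^*(\theta)=\mu_a$ for $e=(1,a,0,\dots,0)^\top$ and $a=0,1$.
\end{enumerate}
The same equalities hold at every other $\theta$ for any solution $\beta^*(\theta)$.
In each case,
\[
\left.\frac{\partial}{\partial\theta^\top}e^\top\beta^*(\theta)\right|_{\theta=\theta^*}=-e^\top Q_0^{-1}Q_1=0 .
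\]
\end{theorem}

\subsection{Relation to earlier proofs}
\label{subsec:compare}
The original proof of Theorem \ref{thm:main} \citep[Appendices A.8 and A.9]{seya2026} introduces the population regression of $Y$ on $X_{\rh}$ given $\Dh$ and shows that its random coefficients and residuals converge.
It estimates five sample covariances and inserts them into the solved normal equations to obtain a linear expansion.
It then compares the slope and the imbalance term in this expansion with their limits.
\citet{guo2021} also center the fitted coefficients at those of a random population regression.

The most economical form of the outcome-regression route that we know starts from the textbook formula
$\hat\beta_A(\rho)=\Delta_Y-\Delta_\rho S_{\rho Y}/S_{\rho\rho}$,
where $\Delta$ denotes a difference of arm means and $S$ a pooled within-arm covariance.
Even there the score enters through three statistics, on two different scales.
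Each must be bounded and compared with its counterpart, the denominator must be kept away from zero, and the three errors must be recombined.

In \eqref{eq:key} there is one perturbation to control, $\hat H-H$, and it involves neither the outcomes nor the assignments.
A single second-moment identity then handles the numerator and both factors of the denominator.
For Theorem \ref{thm:linear}, one identity replaces the three separate calculations of $Q_0^{-1}$, $Q_1$ and $\beta^*(\theta)$ in \citet[Appendices A.4, A.6 and A.7]{seya2026}.

\section{Variance estimation}
\label{sec:variance}
The same bounds justify the standard error that treats the score as given.
Let $\hat\varepsilon_i$ be the OLS residuals of the PROCOVA fit.
Since $\hat\beta_A(\rh)$ gives $Y_i$ the weight $\hat r_i/\|\hat{\bm r}\|^2$, its usual sandwich variance estimator is $\hat\sigma^2/n$, where
\[
\hat\sigma^2=\frac{n}{\|\hat{\bm r}\|^4}\sum_{i=1}^n\hat r_i^2\hat\varepsilon_i^2 .
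\]
Its consistency requires no further moment condition, as shown in Appendix \ref{app:variance}.

\begin{corollary}
\label{cor:variance}
Under the assumptions of Theorem \ref{thm:main}, $\hat\sigma^2\plim\sigma^2$.
\end{corollary}

When $\sigma^2>0$, Corollaries \ref{cor:normal} and \ref{cor:variance} imply that the Wald interval for the ATE has asymptotically nominal coverage.

\section{Conclusion}
\label{sec:conclusion}
We proved the equivalence theorem of \citet{seya2026} by comparing the weights that two regressions place on the outcomes.
The proof shows why the score needs no convergence rate.
An $L_2$ error of size $\dn$ moves the score vector by $O_p(\sqrt n\,\dn)$, but under randomization it moves the residualized treatment by only $O_p(\dn)$.
The outcomes matter only through the bound $\|\bm Y\|=O_p(\sqrt n)$.

The argument relies on the adjustment variables being independent of the assignments.
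It does not apply as it stands to scores fitted on the trial outcomes or to the interaction model (b).
For that model we have proved the original statement, which concerns linear scores.

\clearpage
\appendix

\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
\emph{Step 1: the hat matrices are close.}
Let $\bm c$ and $\hat{\bm c}$ be $\bm z$ and $\hat{\bm z}$ with their sample means subtracted.
The law of large numbers gives $\|\bm c\|^2/n\plim\V[\rho^*(W)]>0$.
Centering does not increase length and $\mathcal D\perp\Dh$, so $\E[\|\hat{\bm c}-\bm c\|^2\mid\Dh]\le n\dn^2$.
By \eqref{eq:markov}, $\|\hat{\bm c}-\bm c\|/\|\bm c\|=O_p(\dn)=o_p(1)$.
In particular, $\bm c$ and $\hat{\bm c}$ are nonzero with probability tending to one.
If $\alpha$ is the angle between them, then
\begin{equation}
\label{eq:angle}
\|\hat H-H\|_F^2
=\left\|\frac{\hat{\bm c}\hat{\bm c}^\top}{\|\hat{\bm c}\|^2}-\frac{\bm c\bm c^\top}{\|\bm c\|^2}\right\|_F^2
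=2\sin^2\alpha
\le\frac{2\|\hat{\bm c}-\bm c\|^2}{\|\bm c\|^2}
=O_p(\dn^2),
\end{equation}
because $\|\bm c\|\sin\alpha$ is the distance from $\bm c$ to the line spanned by $\hat{\bm c}$.

\emph{Step 2: the residuals are long and close.}
Given $\mathcal F=\sigma(\Dh,W_1,\dots,W_n)$, the entries of $\bm\xi$ are independent with mean zero and variance $v$.
Hence, for every $\mathcal F$-measurable matrix $B$,
\[
\E[\|B\bm\xi\|^2\mid\mathcal F]=v\|B\|_F^2 .
\]
Take $B=H$, $\hat H$ and $\hat H-H$.
The first two are projections of rank at most two, so they have $\|B\|_F^2\le2$.
By \eqref{eq:residuals}, \eqref{eq:markov} and \eqref{eq:angle},
\begin{equation}
\label{eq:three}
\|H\bm\xi\|=O_p(1),\qquad\|\hat H\bm\xi\|=O_p(1),\qquad\|\hat{\bm r}-\bm r\|=O_p(\dn).
\end{equation}
Thus $\bm r$ and $\hat{\bm r}$ are within $O_p(1)$ of $\bm\xi$.
Since $\|\bm\xi\|^2/n\plim v>0$, both $\|\bm r\|^2/n$ and $\|\hat{\bm r}\|^2/n$ converge to $v$ in probability.
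With probability tending to one, $\bm c,\hat{\bm c},\bm r,\hat{\bm r}$ are therefore all nonzero, which means that both designs have full rank.

\emph{Step 3: the estimators are close.}
The vector $\bm r$ is orthogonal to $\bm 1$ and $\bm z$, and $\bm r^\top\bm A=\|\bm r\|^2$.
It lies in $\mathrm{span}(\bm 1,\bm A,\bm z)$, so it is also orthogonal to the OLS residual of $\bm Y$ on these vectors.
Multiplying the fitted regression by $\bm r^\top$, and arguing likewise for $\hat{\bm r}$, gives the Frisch--Waugh--Lovell formulas
\begin{equation}
\label{eq:fwl}
\hat\beta_A(\rho^*)=\bm r^\top\bm Y/\|\bm r\|^2,\qquad
\hat\beta_A(\rh)=\hat{\bm r}^\top\bm Y/\|\hat{\bm r}\|^2 .
\end{equation}
Expanding the square shows that
\[
\left\|\frac{\hat{\bm r}}{\|\hat{\bm r}\|^2}-\frac{\bm r}{\|\bm r\|^2}\right\|^2
=\frac{\|\bm r\|^2-2\hat{\bm r}^\top\bm r+\|\hat{\bm r}\|^2}{\|\hat{\bm r}\|^2\|\bm r\|^2}
=\frac{\|\hat{\bm r}-\bm r\|^2}{\|\hat{\bm r}\|^2\|\bm r\|^2},
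\]
so the Cauchy--Schwarz inequality yields \eqref{eq:key}.
Finally, $\|\bm Y\|=O_p(\sqrt n)$ because $\E[Y^2]<\infty$.
By Step 2, the right-hand side of \eqref{eq:key} is $O_p(\dn/\sqrt n)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:normal}}
\label{app:normal}
\begin{proof}
The variables $A$ and $\rho^*(W)$ are independent and nonconstant, so $\beta^*$ is unique.
The normal equations $\E[\varepsilon X_{\rho^*}]=0$ imply $\E[\varepsilon\mid A=a]=0$ for $a=0,1$.
Subtracting these two equalities and using $A\perp W$ gives $\beta_A^*=\mu_1-\mu_0$.

Let $\eps=(\varepsilon_1,\dots,\varepsilon_n)^\top$.
By the normal equations and the law of large numbers,
\begin{equation}
\label{eq:Heps}
\frac{\|H\eps\|^2}{n}
=\left(\frac{\bm 1^\top\eps}{n}\right)^2+\frac{(\bm c^\top\eps/n)^2}{\|\bm c\|^2/n}\plim0 .
\end{equation}
Hence, by \eqref{eq:fwl} and \eqref{eq:three},
\[
\sqrt n\{\hat\beta_A(\rho^*)-\beta_A^*\}
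=\frac{\sqrt n\{\bm\xi^\top\eps-(H\bm\xi)^\top H\eps\}}{\|\bm r\|^2}
=\frac{n^{-1/2}\bm\xi^\top\eps+o_p(1)}{v+o_p(1)} .
\]
The terms $(A_i-\pi)\varepsilon_i$ are independent and identically distributed with mean zero and variance $v^2\sigma^2<\infty$.
The central limit theorem proves the claim for $\rho^*$, and Theorem \ref{thm:main} transfers it to $\rh$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\label{app:linear}
\begin{proof}
Let $\ell_1=A/\pi$ and $\ell_0=(1-A)/(1-\pi)$ be the weights of \citet{horvitz1952}, so that $\E[\ell_aZ]=\E[Z\mid A=a]$ for integrable $Z$.
Put $\ell=\ell_1-\ell_0$ in case (i) and $\ell=\ell_a$ in case (ii).
Since $A\perp W$ and $\E[s_\theta]=0$, in each case $\E[\ell X_\theta]=e$ for all $\theta$.
Moreover, $\ell$ is a linear combination of $1$ and $A$, so $\ell=g^\top X_\theta$ for a vector $g$ that does not depend on $\theta$.
Therefore, for all $\beta$ and $\theta$,
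\begin{equation}
\label{eq:identity}
g^\top\E[\psi(O;\beta,\theta)]=\E[\ell(Y-\beta^\top X_\theta)]=\E[\ell Y]-e^\top\beta .
\end{equation}
The matrix $\E[X_\theta X_\theta^\top]$ is continuous in $\theta$, so $\beta^*(\theta)$ exists and is unique near $\theta^*$.
At any solution $\beta^*(\theta)$, identity \eqref{eq:identity} gives $e^\top\beta^*(\theta)=\E[\ell Y]$.
This is the asserted value, and its derivative in $\theta$ is zero.

The function $\psi$ is a polynomial in $(\beta,\theta)$ with integrable coefficients, so \eqref{eq:identity} can be differentiated under the expectation.
This gives $g^\top Q_0=-e^\top$ and $g^\top Q_1=0$, whence $-e^\top Q_0^{-1}Q_1=g^\top Q_1=0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:variance}}
\label{app:variance}
\begin{proof}
We have $\hat{\eps}=(I-\hat H)\bm Y-\hat\beta_A(\rh)\hat{\bm r}$ and $(I-H)\eps=(I-H)\bm Y-\beta_A^*\bm r$.
Thus
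\[
\hat{\eps}-\eps=(H-\hat H)\bm Y-\{\hat\beta_A(\rh)\hat{\bm r}-\beta_A^*\bm r\}-H\eps .
\]
Each of the three terms has norm $o_p(\sqrt n)$: the first by \eqref{eq:angle}, the second by \eqref{eq:three} and Corollary \ref{cor:normal}, and the third by \eqref{eq:Heps}.
Also $\max_i|\varepsilon_i|=o_p(\sqrt n)$, because $\E[\varepsilon^2]<\infty$ implies $n\Prob[\varepsilon^2>\eta n]\to0$ for every $\eta>0$.

Let $\circ$ denote the entrywise product.
Since $\hat{\bm r}\circ\hat{\eps}-\bm\xi\circ\eps=\hat{\bm r}\circ(\hat{\eps}-\eps)-(\hat H\bm\xi)\circ\eps$ and $|\hat r_i|\le1+\|\hat H\bm\xi\|$,
\[
\|\hat{\bm r}\circ\hat{\eps}-\bm\xi\circ\eps\|
\le(1+\|\hat H\bm\xi\|)\,\|\hat{\eps}-\eps\|+\|\hat H\bm\xi\|\max_i|\varepsilon_i|
=o_p(\sqrt n).
\]
The law of large numbers gives $\|\bm\xi\circ\eps\|^2/n\plim v^2\sigma^2$, so $\|\hat{\bm r}\circ\hat{\eps}\|^2/n$ has the same limit.
Dividing by $(\|\hat{\bm r}\|^2/n)^2\plim v^2$ completes the proof.
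\end{proof}

\end{document}
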